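# The All-Unsaturated Region of an Aloha Network with Multiple Receivers Can Have Any Finite Homotopy Type

Claude

*Autonomous unpublished manuscript*

**Abstract.** A buffered Aloha network is stabilized by choosing its transmission probabilities from a set called the all-unsaturated region. For multiple capture receivers, Yang and Dai compute this region from fixed-point equations, as the set between two Pareto fronts. We ask what shapes the region of the actual queueing network can take. We assume independent Bernoulli arrivals, Rayleigh fading, and arbitrary mean received SNRs, with zero cross SNRs allowed.

The fixed-point region is always empty or contractible. The actual region can be disconnected with four links, and with enough links it can have the homotopy type of any finite simplicial complex. Its projection can approximate any compact smooth domain in the open unit cube, even in the planar path-loss model with link-dependent powers and thresholds. These examples operate close to the stability boundary. A second construction contains any finite complex as a homotopy retract, and keeps it when all input rates are divided by any factor fixed in advance.

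## I. Introduction

In slotted Aloha, a backlogged transmitter uses each slot with a fixed probability. Small probabilities waste slots and large ones cause interference, so the stabilizing choices are naturally pictured as a window between a lower and an upper limit.

Yang and Dai [1] develop this picture for multiple capture receivers. They call the set of stabilizing vectors the all-unsaturated region. They obtain an interval for symmetric networks and a union of two overlapping rectangles for two transmitter-receiver (T-R) pairs. In general, their Algorithm 2 returns the vectors between the Pareto-minimal and Pareto-maximal solutions.

Is the region of the queueing network always such a window? Is it even connected? The answer determines whether a network can be retuned gradually from one stable setting to another.

### A. Stability Analysis of Buffered Aloha

The stability condition for two queues is known for the collision channel [2], [3] and for multipacket reception [4]. For three or more queues it depends on their joint distribution, as shown by Szpankowski [5]. Equations that treat the queues as independent, such as those of [1], are therefore approximations in general. Bordenave, McDonald and Proutiere [6] proved that this approximation is asymptotically exact on a collision channel with many users. These works describe sets of input rates, whereas we fix the input rates and vary the transmission probabilities.

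### B. Geometry of Stabilizing Sets

The closest result is that of Xie, Walsh and Weber [7]. For the collision channel with every queue treated as saturated, they show that the stabilizing probabilities form a convex set. Lyu, Chew and Wong [8] establish a least fixed point for saturated Aloha on an interference graph.

In control theory, stabilizing decentralized gains can form exponentially many components [9]. Theorems saying that a family of solution sets realizes every topological type go back to Mnëv [10]. We know of no result of either kind for Aloha.

### C. Our Contributions

We first confirm the window picture for the fixed-point equations (Theorem 1). We then compute the leading light-traffic correction to those equations, uniformly in the transmission probabilities (Theorem 2). The correction can have either sign.

This correction gives a four-link network whose region is disconnected although the equations predict a box (Theorem 3). It also gives regions of every finite homotopy type (Theorem 4). A separate construction shows that holes and disconnections can survive an arbitrarily large load margin (Theorem 5). Only Theorem 4(c) requires the SNRs to come from locations in the plane.

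Section II gives the model, and Section III treats the fixed-point equations. Section IV derives the correction, Section V presents the main results, and Section VI concludes. Proofs are in the appendices. Vector inequalities and the minimum $\wedge$ are element-wise.

## II. System Model

There are $K$ T-R pairs, called links. Let $\rho_{j,i}$ be the mean SNR of Transmitter $j$ at Receiver $i$, and let $\theta_i$ be the SINR threshold of Receiver $i$. Put
$$a_i=e^{-\theta_i/\rho_{i,i}},\qquad F_{ij}=\frac{\theta_i\rho_{j,i}}{\rho_{i,i}},\qquad b_{ij}=\frac{F_{ij}}{1+F_{ij}}\quad(j\ne i),\qquad b_{ii}=0.$$
Under Rayleigh fading, a transmission of link $i$ concurrent with those of a set $\mathcal S$ succeeds with probability $a_i\prod_{j\in\mathcal S}(1-b_{ij})$ [1].

A *network* is any choice of $a_i\in(0,1)$ and $b_{ij}\in[0,1)$. It is *planar* if $\rho_{j,i}=P_jd_{j,i}^{-\alpha}/\sigma^2$ for some powers and locations in the plane. It is *feedforward* if the links can be ordered so that $b_{ij}=0$ for $j>i$.

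In each slot, link $i$ has independent Bernoulli coins $A_i,\xi_i,\eta_i,\omega_{ij}$. Their means are the input rate $\lambda_i\in(0,1)$, the transmission probability $q_i\in(0,1]$, and $a_i$ and $b_{ij}$, respectively. With $B_i=1\{Q_i>0\}$ and $X_i=\xi_iB_i$, the queues evolve as
$$Q_i(t+1)=(Q_i(t)-U_i(t))^++A_i(t),\qquad U_i=\xi_i\eta_i\prod_j(1-\omega_{ij}X_j).\tag{1}$$
We call $U_i$ the service indicator and write $y_i=\lambda_i/a_i$.

### A. Network Stability

The chain (1) is irreducible and aperiodic. The network is *stable* if the chain is positive recurrent. In that case, in stationarity,
$$\lambda_i=E[U_iB_i]<E[U_i].\tag{2}$$

We use three standard facts.

1. **Monotonicity.** With common coins, more arrivals or more interference give longer queues.
2. **Loynes' theorem [11].** A queue with jointly stationary ergodic arrivals and service indicators has a minimal stationary version, obtained by starting empty in the remote past. This version is finite if $\lambda_i<E[U_i]$. Its departure rate never exceeds $\lambda_i$. All stationary queues below are constructed in this way.
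3. **Saturation [3], [5].** To *saturate* link $i$ is to set $X_i=\xi_i$. Suppose that after some links are saturated, the others are stable and each saturated link has $E[U_i]>\lambda_i$. Then the original network is stable, by the first two facts.

### B. Transmission Control

The all-unsaturated region of the queueing network is
$$S(\boldsymbol\lambda)=\{\mathbf q\in(0,1]^K:\text{the network is stable}\}.$$
By monotonicity, $S(\boldsymbol\lambda)\subseteq S(\boldsymbol\lambda/\gamma)$ for $\gamma\ge1$.

## III. The Region Predicted by the Fixed-Point Equations

In terms of the probability $x_i$ that link $i$ transmits, the equations of [1] read
$$\mathbf x=\mathbf T(\mathbf x)\wedge\mathbf q,\qquad T_i(\mathbf x)=\frac{y_i}{\prod_j(1-b_{ij}x_j)}.\tag{3}$$
Since $\mathbf T$ is increasing, (3) has a greatest solution $\bar{\mathbf x}(\mathbf q)$. It is reached by iterating from the all-saturated state, which is the worst case considered in [1]. We take the predicted region to be
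$$\hat S(\boldsymbol\lambda)=\{\mathbf q:\bar{\mathbf x}(\mathbf q)<\mathbf q\}.$$

**Theorem 1.** *Suppose that $\hat S(\boldsymbol\lambda)$ is nonempty. Then $\mathbf T$ has a least fixed point $\mathbf x^*$. Every $\mathbf q\in\hat S(\boldsymbol\lambda)$ satisfies $\mathbf q>\mathbf x^*$ and $\prod_i(x_i^*,q_i]\subseteq\hat S(\boldsymbol\lambda)$. Moreover, $\hat S(\boldsymbol\lambda)$ is contractible.*

*Proof.* See Appendix A.

*Remark 1.* In a feedforward network, $\mathbf x^*$ is computed link by link. If $\mathbf x^*<\mathbf 1$, then $\hat S(\boldsymbol\lambda)$ is the box $\prod_i(x_i^*,1]$. In that case $S(\boldsymbol\lambda)$ contains points arbitrarily close to $\mathbf x^*$: choose each $q_i$ in turn slightly above $T_i(\mathbf q)$, and saturate all links.

## IV. Service Rates Beyond the Fixed-Point Equations

### A. The Light-Traffic Correction

Call link $v$ a *listener* if it interferes with nobody. Consider a network made of listeners and a *core* of $N$ links. The core has loads $y_i=\varepsilon r_i$, where the $r_i>0$ are fixed and $\varepsilon$ is small.

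For a stable core, let $\Phi_v=E\prod_j(1-b_{vj}X_j)$. By (2) and Loynes' theorem, the network is stable exactly when the core is stable and
$$y_v<q_v\Phi_v\quad\text{for every listener }v.\tag{4}$$

For core links $i\neq j$, put $\tau_i=1/(a_iq_i)$ and
$$\kappa_{ij}=b_{ij}\Big(\frac1{a_j}-1\Big)+b_{ji}\Big(\frac1{a_i}-1\Big)+b_{ij}b_{ji},\qquad Z_{ij}=\frac{\kappa_{ij}}{\tau_i+\tau_j-1-\kappa_{ij}}.$$
The denominator is positive. The function $Z_{ij}$ extends continuously by zero to $q_iq_j=0$. Further define
$$D^v_{ij}=b_{vi}b_{vj}-b_{vi}b_{ij}-b_{vj}b_{ji},\qquad \Phi^0_v=1-\sum_jb_{vj}y_j+\sum_{i<j}D^v_{ij}y_iy_j.$$
Expanding (3) shows that the predicted value $\prod_j(1-b_{vj}x_j^*)$ equals $\Phi_v^0+O(\varepsilon^3)$.

**Theorem 2.** *As $\varepsilon\to0$,*
$$G_v^\varepsilon:=\frac{\Phi_v-\Phi_v^0}{\varepsilon^2}\ \longrightarrow\ G_v:=\sum_{i<j}r_ir_jD^v_{ij}Z_{ij},\tag{5}$$
*uniformly over all transmission probabilities that stabilize the core. For each $\delta>0$, all of $[\delta,1]^N$ stabilizes the core when $\varepsilon$ is small, and the convergence holds there in $C^1$.*

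*Proof.* See Appendix B.

To read the sign, suppose that $i$ interferes with $j$ but not conversely. Then $D_{ij}^v=b_{vj}(b_{vi}-b_{ji})$. Raising $q_i$ or $q_j$ makes their transmissions overlap more often. This frees slots for the listener, but it also causes retransmissions. The listener gains when it is more exposed to $i$ than $j$ is.

### B. Special Case: Four T-R Pairs

**Theorem 3.** *There are a feedforward network with $K=4$ and input rates for which $\hat S(\boldsymbol\lambda)$ is a nonempty box and $S(\boldsymbol\lambda)$ is disconnected. The vector $\mathbf 1$ and some vector $\mathbf q\le\mathbf 1$ lie in different components.*

*Proof.* See Appendix C.

Thus a vector between two stabilizing vectors need not be stabilizing, and two Pareto fronts cannot describe $S(\boldsymbol\lambda)$ in general.

## V. Shapes of the All-Unsaturated Region

### A. Prescribing the Shape

Let $M\subset(0,1)^n$ be a nonempty compact $n$-dimensional smooth manifold with boundary, not necessarily connected. Let $M_\delta$ be its open $\delta$-neighborhood.

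**Theorem 4.** *For every such $M$ and every $\delta>0$, the following hold.*

*(a) There are a feedforward network and input rates such that*
$$M\times\{\mathbf 1\}\ \subseteq\ S(\boldsymbol\lambda)\ \subseteq\ M_\delta\times(1-\delta,1]^{K-n},\tag{6}$$
*and $S(\boldsymbol\lambda)$ deformation retracts onto $M\times\{\mathbf 1\}$.*

*(b) There are a feedforward network and input rates such that $\hat S(\boldsymbol\lambda)$ is a nonempty box, and the conclusions of (a) hold for a union of components of $S(\boldsymbol\lambda)$.*

*(c) For each path-loss exponent $\alpha\ge2$, there are a planar network, with link-dependent powers and thresholds, and input rates that satisfy (6).*

*Proof.* See Appendix D.

Every finite simplicial complex is homotopy equivalent to such an $M$, namely a smooth regular neighborhood of an embedding. Hence every finite homotopy type occurs as $S(\boldsymbol\lambda)$. Taking $n=1$ shows that raising a single transmission probability can switch a planar network between stable and unstable arbitrarily many times.

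### B. Persistence Under a Load Margin

In Theorems 3 and 4 the listeners have very little spare capacity. The next theorem shows that complicated regions do not depend on this.

**Theorem 5.** *For every nonempty finite simplicial complex $\Sigma$ and every $\gamma\ge1$, there are a network, input rates $\boldsymbol\lambda$, and continuous maps*
$$\Sigma\ \longrightarrow\ S(\boldsymbol\lambda)\ \subseteq\ S(\boldsymbol\lambda/\gamma)\ \longrightarrow\ \Sigma$$
*whose composition is homotopic to the identity.*

*Proof.* See Appendix E.

For example, let $\Sigma$ be two points and $\gamma=100$. The resulting network has two settings that both carry the full load. Yet every continuous path between them passes through a setting that cannot carry one percent of that load. The networks in this theorem are very large, and we have not tried to minimize their size.

## VI. Conclusion

The fixed-point equations always predict an empty or contractible window of transmission probabilities. Correlations between queues can disconnect the actual region with four links, and can give it any finite homotopy type with more. No constant load margin restores connectivity in all networks. We have not determined whether three links can have a disconnected region, or whether Theorem 5 holds for planar networks.

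## Appendix A: Proof of Theorem 1

Let $\mathbf q\in\hat S$ and $\bar{\mathbf x}=\bar{\mathbf x}(\mathbf q)$, so that $\bar{\mathbf x}=\mathbf T(\bar{\mathbf x})$. As in [8], iterating $\mathbf T$ from $\mathbf 0$ gives the least fixed point $\mathbf x^*\le\bar{\mathbf x}$.

For small $t>0$, the vector $\mathbf z=\bar{\mathbf x}+t(\bar{\mathbf x}-\mathbf x^*)$ satisfies $\mathbf z\le\mathbf q$. Each $T_i$ is log-convex, hence convex, so $\mathbf T(\mathbf z)\ge\mathbf z$. Iterating (3) from $\mathbf z$ therefore gives a solution that is at least $\mathbf z$. Maximality of $\bar{\mathbf x}$ forces $\bar{\mathbf x}=\mathbf x^*$.

If $\mathbf x^*<\mathbf q'\le\mathbf q$, then $\bar{\mathbf x}(\mathbf q')\le\bar{\mathbf x}(\mathbf q)=\mathbf x^*<\mathbf q'$, so $\mathbf q'\in\hat S$. Finally, fix $\mathbf q^0\in\hat S$. Moving each $\mathbf q$ linearly to $\mathbf q\wedge\mathbf q^0$, and then to $\mathbf q^0$, contracts $\hat S$. ∎

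## Appendix B: Proof of Theorem 2

### Reduction to pairs

Let $\underline Q_i$ be queue $i$ without interference. Let $\overline Q_i$, possibly infinite, be queue $i$ when every other link transmits in every slot. Then $\underline X_i\le X_i\le\overline X_i$.

These bounding queues use only the coins of link $i$, so they are independent across links. Their departure rates give $E\underline X_i=y_i$ and $E\overline X_i\le C\varepsilon$, with $C$ independent of $\mathbf q$. Hence
$$E[X_iX_j]\ge y_iy_j,$$
and a product of $k$ distinct $X$'s has mean $O(\varepsilon^k)$.

By (2), $y_i=EX_i-\sum_jb_{ij}E[X_iX_j]+O(\varepsilon^3)$. Substituting this into the expansion of $\Phi_v$ gives
$$\Phi_v=1-\sum_jb_{vj}y_j+\sum_{i<j}D_{ij}^vE[X_iX_j]+O(\varepsilon^3).$$
It remains to show that
$$E[X_iX_j]=y_iy_j(1+Z_{ij})+o(\varepsilon^2)\tag{7}$$
uniformly. By compactness, it suffices to consider sequences with $\varepsilon\to0$ along which $q_i$ and $q_j$ converge. If either limit is zero, then $Z_{ij}\to0$ and only the upper bound needs proof.

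Write $s_i=a_iq_i$. If $q_i$ has a positive limit, the birth-death chain $\overline Q_i$ satisfies $P(\overline Q_i\ge k)=O(\varepsilon^k)$ for each fixed $k$.

### Case 1: both limits are positive

Let $\pi_{kl}=P(Q_i=k,Q_j=l)$. The bounding queues give
$$\pi_{00}=1-O(\varepsilon),\quad \pi_{10}=\lambda_i\tau_i+O(\varepsilon^2),\quad \pi_{01}=\lambda_j\tau_j+O(\varepsilon^2),$$
and $P(Q_i+Q_j\ge3)=O(\varepsilon^3)$. They also show that transmissions of third links contribute $O(\varepsilon^3)$ to the flows into and out of $(1,1)$.

The flow into $(1,1)$ is
$$\lambda_i\lambda_j\pi_{00}+\lambda_j(1-s_i)\pi_{10}+\lambda_i(1-s_j)\pi_{01}+O(\varepsilon^3)=\lambda_i\lambda_j(\tau_i+\tau_j-1)+O(\varepsilon^3).$$
The flow out is $\pi_{11}e_{ij}+O(\varepsilon^3)$, where $e_{ij}$ is the probability that at least one of the two packets leaves when no third link transmits:
$$\begin{aligned}e_{ij}&=s_i(1-b_{ij}q_j)+s_j(1-b_{ji}q_i)-s_is_j(1-b_{ij})(1-b_{ji})\\&=s_is_j(\tau_i+\tau_j-1-\kappa_{ij}).\end{aligned}$$
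Equating the flows and using $E[X_iX_j]=q_iq_j\pi_{11}+O(\varepsilon^3)$ proves (7).

### Case 2: $q_j\to0$ and $q_i$ has a positive limit

With primes denoting the next slot,
$$B_i'B_j'\le\big(A_i+B_i-U_iB_i+1\{Q_i\ge2\}\big)B_j+B_i'A_j.$$
Stationarity gives
$$E[U_iB_iB_j]\le\lambda_iEB_j+E[1\{Q_i\ge2\}B_j]+\lambda_jEB_i.$$
The left side is at least $s_i\big((1-q_j)E[B_iB_j]-\sum_{k\ne i,j}E[B_iB_jX_k]\big)$. Multiplying by $q_j/a_i$ and using the bounding queues, we obtain
$$(1-q_j)E[X_iX_j]\le y_iEX_j+O(\varepsilon^3)+O(q_j\varepsilon^2)=y_iy_j+o(\varepsilon^2).$$

### Case 3: both limits are zero

Define $\tilde Q_i$ by replacing, in $U_i$, the variable $X_j$ by $\xi_j$ and every other $X_k$ by $\overline X_k$. Define $\tilde Q_j$ symmetrically. Then $X_i\le\tilde X_i\le\overline X_i$.

Condition on the coins of all links other than $i$ and $j$, and let $\chi_i$ be the conditional mean of $\tilde X_i$. Thus $y_i\le\chi_i\le C\varepsilon$.

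Under this conditioning, $\tilde B_i$ and $\tilde B_j$ share only the past coins $\xi_i$ and $\xi_j$. The first decreases in $\xi_i$ and increases in $\xi_j$, and the second does the opposite. Harris' inequality [12] says that an increasing and a decreasing function of independent variables are nonpositively correlated. (It was applied to Aloha by Anantharam [13].) Hence $E[X_iX_j]\le E[\chi_i\chi_j]$.

The departure rate of $\tilde Q_i$ is at most $\lambda_i$, so $(1-q_j)(E\chi_i-O(\varepsilon^2))\le y_i$. Thus $E[\chi_i-y_i]=o(\varepsilon)$, and likewise for $j$. Therefore
$$E[\chi_i\chi_j]-y_iy_j=E[(\chi_i-y_i)\chi_j]+y_iE[\chi_j-y_j]=o(\varepsilon^2).$$
This completes the proof of (7).

### Convergence in $C^1$

On $[\delta,1]^N$, each nonempty core queue is served with probability bounded below. For small $\varepsilon\ge0$, the transition operator $P$ and the function $V=\sum_i2^{Q_i}$ therefore satisfy $PV\le\varrho V+2N$ with $\varrho<1$. The empty state is aperiodic and accessible from every state.

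By [14, Theorem 16.0.1], there is a stationary law $\pi$ with $\pi V<\infty$. Moreover, $P^k$ converges geometrically to $\Pi=\mathbf 1\otimes\pi$ in operator norm on the space $\{f:\sup|f|/V<\infty\}$. Hence $I-P+\Pi$ is invertible.

Take $P$ at $\varepsilon=0$. The stationary law of a nearby chain $P'$ satisfies the standard perturbation identity $\pi'=\pi(I-P'+\Pi)^{-1}$. The operator $P'$ is polynomial in the parameters, with bounded coefficients. So $\Phi_v$ is real analytic in $(\boldsymbol\lambda,\mathbf q,\mathbf a,\mathbf b)$ near each point with zero core input rates and $\mathbf q\in[\delta,1]^N$.

By (5), the Taylor series of $\Phi_v-\Phi_v^0$ in $\varepsilon$ begins with $\varepsilon^2G_v$. Compactness gives convergence in $C^1$. ∎

## Appendix C: Proof of Theorem 3

Let link 4 be a listener. Take $(r_1,r_2,r_3)=(1,1,\frac1{12})$ and
$$a_1=a_2=\tfrac1{17},\quad a_3=a_4=\tfrac12,\quad b_{21}=\tfrac{15}{16},\quad b_{31}=b_{32}=\tfrac34,\quad b_{41}=b_{42}=b_{43}=\tfrac78.$$
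All other $b_{ij}$ vanish. Then (5) becomes
$$G_*=\frac7{128}\Big(\frac2{\tau_1+\tau_3-13}+\frac2{\tau_2+\tau_3-13}-\frac{15}{\tau_1+\tau_2-16}\Big).\tag{8}$$

At $\mathbf q=\mathbf 1$ we have $\boldsymbol\tau=(17,17,2)$. The bracket equals $-\frac16$, and its partial derivatives in $\boldsymbol\tau$ are $-\frac1{108},-\frac1{108},-\frac19$. So $G_*(\mathbf 1)<0$, and $G_*$ has positive partial derivatives in $\mathbf q$ on some box $[1-\delta,1]^3$.

Choose $g<G_*(\mathbf 1)$ larger than every value of $G_*$ on the faces of this box where a coordinate equals $1-\delta$. Set $y_4=\Phi_4^0+\varepsilon^2g$. For small $\varepsilon$, (4) and Theorem 2 show that $\mathbf 1\in S$, and that no point of $S$ lies over those faces. Hence the component of $\mathbf 1$ lies over the box.

Since $g<0$, we have $x_4^*<1$ for small $\varepsilon$. By Remark 1, $\hat S$ is a nonempty box and $S$ contains a point with $q_1=O(\varepsilon)$. That point lies in another component. ∎

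## Appendix D: Proof of Theorem 4

Shrink $\delta$ so that $3\delta$ is smaller than both the radius of a tubular neighborhood of $\partial M$ and the distance from $M$ to the boundary of the cube. Also require $\delta$ to be small enough for the box in Appendix C.

Each point of the collar $\overline{M_\delta}\setminus\operatorname{int}M$ is uniquely $\mathbf p+t\boldsymbol\nu(\mathbf p)$, where $\mathbf p\in\partial M$, $0\le t\le\delta$, and $\boldsymbol\nu$ is the outward unit normal.

### Describing $M$ by excluded balls

**Lemma 1.** *There are functions $f_v(\mathbf x)=|\mathbf x-\mathbf z_v|^2-R_v^2$, $1\le v\le m$, with $\mathbf z_v\in[0,1]^n$, such that:*

1. *every $f_v$ is positive on $M$;*
2. *$\min_vf_v<0$ on $[0,1]^n\setminus M_\delta$;*
3. *$\partial_tf_v<0$ at each zero of $f_v$ in the collar.*

*Proof.* We cover the compact set $[0,1]^n\setminus M_\delta$ by open balls. Around a point outside $\overline{M_\delta}$, take a ball whose closure misses $\overline{M_\delta}$.

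For $\mathbf x=\mathbf p+\delta\boldsymbol\nu(\mathbf p)$, let $\mathbf z=\mathbf p+2\delta\boldsymbol\nu(\mathbf p)$. The closed ball of radius $\delta$ about $\mathbf z$ meets $\overline{M_\delta}$ only at $\mathbf x$. A slightly larger closed ball thus meets it only near $\mathbf x$, away from $M$, where $\partial_t|\cdot-\mathbf z|^2<0$. A finite subcover gives the $f_v$. ∎

By compactness, the three properties survive small $C^1$ perturbations of the $f_v$.

### The network

There is one listener $v$ for each $f_v$, with arbitrary $a_v$. For each coordinate $i\le n$ there are a *driver* $i$ and an *anchor* $i'$, with
$$a_i=a_{i'}=\tfrac12,\qquad r_i=1,\qquad r_{i'}=W,\qquad b_{vi}=b_{vi'}=\tfrac12\ \text{ for all }v.$$
For each listener $w$ and coordinate $i$ there are two *probes* $j$, with the following parameters, where $0<c<\frac14$.

| Probe | $b_{ji}$ | $b_{ji'}$ | $1/a_j$ | $r_j$ |
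|---|---|---|---|---|
| $+$ | $1/4$ | $1/4$ | $5/4$ | $64(1/c-2z_{w,i})$ |
| $-$ | $3/4$ | $1/4$ | $7/4+2c$ | $64/(3c)$ |

Listener $v$ hears both of these probes with
$$b_{vj}=\beta_{vw}:=\frac1{1+(1+\ell^2(v-w)^2)^{\alpha/2}},$$
for a fixed $\alpha\ge2$. All other coefficients vanish, so the network is feedforward.

Let $\mathbf x$ be the transmission probabilities of the drivers, and $\mathbf u$ those of the anchors and probes. By (5),
$$G_v(\mathbf x,\mathbf u)=\frac14\sum_{\text{probes }j}r_jb_{vj}\big(\pm Z_{ij}+WZ_{i'j}\big),\tag{9}$$
where $i$ and the sign are those of probe $j$.

At $\mathbf u=\mathbf 1$, the two kinds of probes have $Z_{ij}=x_i/8$ and $Z_{ij}=3x_i/(8(1+cx_i))$. Hence
$$G_v(\mathbf x,\mathbf 1)=\text{const}+\sum_w2\beta_{vw}\sum_i\Big(\frac{x_i^2}{1+cx_i}-2z_{w,i}x_i\Big).$$
Fix $c$ small and $\ell$ large. There are then constants $g_v$, depending on $W$, such that $H_v=G_v-g_v$ has the following property: $H_v(\cdot,\mathbf 1)$ is independent of $W$, and is close enough to $f_v$ in $C^1$ to inherit Lemma 1.

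In (9), the terms $\pm Z_{ij}$ are bounded. Their $\mathbf u$-derivatives are also bounded when $\mathbf u\ge(1-\delta)\mathbf 1$. Each $Z_{i'j}$ has positive partial derivatives at positive arguments, and every coordinate of $\mathbf u$ occurs in one of them. So if some $u_k\le1-\delta$, the anchor terms fall short of their value at $\mathbf 1$ by at least a constant times $W$.

For large $W$ we therefore have:

- **(C1)** Every $H_v$ is positive on $M\times\{\mathbf 1\}$.
- **(C2)** $\min_vH_v<0$ on $[0,1]^N\setminus\big(M_\delta\times(1-\delta,1]^{N-n}\big)$.
- **(C3)** $\partial H_v/\partial u_k>0$ on $[0,1]^n\times[1-\delta,1]^{N-n}$, for all $v$ and $k$.
- **(C4)** $\partial_tH_v(\cdot,\mathbf 1)<0$ at each zero of $H_v(\cdot,\mathbf 1)$ in the collar.

Here (C2) follows from the shortfall when some $u_k\le1-\delta$, and from (C3) and Lemma 1 otherwise.

### Part (a)

Set $y_v=\Phi_v^0+\varepsilon^2g_v$ and $H_v^\varepsilon=G_v^\varepsilon-g_v$. By (4), stability requires $H_v^\varepsilon>0$ and $q_v>y_v$ for all $v$. Conversely, if the core is stable and all $q_v=1$, then $H_v^\varepsilon>0$ for all $v$ suffices.

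Take $\varepsilon$ small. By Theorem 2, the $H_v^\varepsilon$ satisfy (C1) and (C4). They satisfy (C2) wherever the core is stable, and (C3) for $\mathbf x\in\overline{M_\delta}$. Also $y_v>1-\delta$. This proves (6).

We deform $S$ in three stages.

1. Raise the $q_v$ linearly to $1$. This preserves (4).
2. Raise $\mathbf u$ linearly to $\mathbf 1$. This stays in $S$ by (C3).
3. For $\mathbf x$ in the collar, decrease $t$ linearly to $0$. By (C4), $H_v^\varepsilon$ cannot pass from a nonpositive to a positive value as $t$ increases. It therefore stays positive as $t$ decreases.

Each stage fixes $M\times\{\mathbf 1\}$, which proves (a).

### Part (b)

Before choosing $\varepsilon$, add the three core links of Appendix C, with their $r_i$ multiplied by $W'$. Let every listener hear them with coefficient $7/8$. Add $W'^2G_*(\mathbf 1)$ to each $g_v$. Then each $H_v$ gains the term $W'^2(G_*-G_*(\mathbf 1))$.

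Let $\Omega$ be the closed set where the three new probabilities are at least $1-\delta$, and include these probabilities in $\mathbf u$. For large $W'$, (C1)–(C4) hold within $\Omega$, and every $g_v$ is negative.

The proof of (a) now applies to $S\cap\Omega$. By (6), this set is open as well as closed in $S$, so it is a union of components. Since all $g_v<0$, we have $\mathbf x^*<\mathbf 1$ for small $\varepsilon$, so $\hat S$ is a nonempty box.

### Part (c)

Fix the network and the loads $\mathbf y$ of (a). By (4), its region does not depend on the $a_v$. Put $\sigma^2=1$ and $h_i=-\ln a_i$. Once locations and powers are chosen, set $\theta_i=h_i\rho_{i,i}$. Then $F_{ij}=h_iP_jd_{j,i}^{-\alpha}$.

Let $h_+$ and $h_-$ be the values for the two kinds of probes. Since $c<\frac14$, we have $h_-\le4h_+$. For large $R$, use the following placement.

- Listener $v$ has its receiver at $(\ell v,0)$, and $h_v=R^\alpha$.
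- The probes of listener $w$ transmit from $(\ell w,1)$ with power $R^{-\alpha}$.
- The drivers transmit with unit power from $n$ equally spaced points on the circle of radius $R$ about the origin. Each anchor transmits with unit power at distance $(3h_-)^{1/\alpha}$ from its driver.
- A $+$ probe has its receiver at distance $(3h_+)^{1/\alpha}$ from both its driver and its anchor. This is possible because $h_-\le2^\alpha h_+$.
- A $-$ probe has its receiver at distance $(h_-/3)^{1/\alpha}$ from its driver and $(3h_-)^{1/\alpha}$ from its anchor.
- The listeners transmit from $(R^2,0)$ with unit power. The receivers of drivers and anchors are at $(-R^2,0)$.

As $R\to\infty$, every $b_{ij}$ tends to its value in (a). Multiply all powers by a suitable factor $1+o(1)$, keeping the $h_i$ fixed, so that every $b_{ij}$ is at least that value. Monotonicity then gives the right inclusion in (6).

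For the left inclusion, saturate the listeners, which have $q_v=1$. This multiplies each $a_i$ by a factor tending to $1$. By Appendix B, the core stays stable and $\Phi_v$ is continuous in the parameters. The strict inequalities (4) therefore persist on the compact set $M\times\{\mathbf 1\}$ for large $R$. ∎

## Appendix E: Proof of Theorem 5

The case of a single point is trivial. Otherwise, let $\Gamma$ be the graph on the $m\ge2$ nonempty faces of $\Sigma$, in which two faces are adjacent if neither contains the other. Put
$$\mathcal P=\{\mathbf t\in[0,1]^m:\ \max_gt_g=1,\ \ t_gt_h=0\text{ for every edge }gh\}.$$
Radial projection identifies $\mathcal P$ with the barycentric subdivision of $\Sigma$. We may therefore replace $\Sigma$ by $\mathcal P$.

### The network

Choose $Y\ge50\gamma$ so large that $\Lambda=2Ye^{3Y}$ satisfies
$$\exp(e^{Y/\gamma})>7\Lambda+\ln\gamma.\tag{10}$$
Let $n$ be a large odd integer. Limits below are taken as $n\to\infty$, and "whp" means with probability tending to one.

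Each vertex $g$ of $\Gamma$ has three groups $\mathcal A_g,\mathcal B_g,\mathcal C_g$. A group consists of $n$ links, each with input rate $Y/n$. Each vertex also has a listener $v_g$ with input rate $e^{-7\Lambda}$. Every link has $a_i=1-1/n$.

An arc between two groups means that every link of the first interferes with every link of the second. The arcs are:

- *strong* arcs $\mathcal A_g\to\mathcal B_g\to\mathcal C_g\to v_g$, with $b=1-1/n$;
- *weak* arcs $\mathcal B_g\rightleftarrows\mathcal B_h$ for each edge $gh$, with $b=n^{-1/2}$;
- *weak* arcs $\mathcal C_1\to\cdots\to\mathcal C_m\to\mathcal C_1$, also with $b=n^{-1/2}$.

There is no other interference.

Write $[z]=\min(1,\max(0,z))$. A group is *at level* $s\in[0,1]$ if its $k$th link has transmission probability $\frac\Lambda n+(1-\frac\Lambda n)[ns-k+1]$. All but at most one of its links then use $\Lambda/n$ or $1$.

For $\mathbf t\in\mathcal P$, define $\mathbf q(\mathbf t)$ as follows. Links in $\mathcal A_g$ use $2Y/n$, and listeners use $1$. Group $\mathcal B_g$ is at level $[2t_g]$, and $\mathcal C_g$ is at level $[2-2t_g]$. This map is continuous.

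### Stability of the settings $\mathbf q(\mathbf t)$

**Lemma 2.** *For large $n$, $\mathbf q(\mathbf t)\in S(\boldsymbol\lambda)$ for all $\mathbf t\in\mathcal P$.*

*Proof.* It suffices to argue along an arbitrary sequence $\mathbf t=\mathbf t(n)$. Saturate the listeners and all links with $q_i\le\frac12$. Call the other links *free*.

Free links occur only in groups $\mathcal B_g$ with $t_g>0$ and groups $\mathcal C_g$ with $t_g<1$. By the definition of $\mathcal P$, these groups span no directed cycle. Order them so that all arcs between them point forward. There are at most $L=2m$ of them.

*Claim: the free links are stable, the number of busy free links is tight as $n\to\infty$, and whp no free link holds two or more packets.*

We use induction along the order. Call a slot *quiet* if no packet arrives at any $\mathcal B$ or $\mathcal C$ group, no saturated link in a group transmits, and every free link has $\xi_i=1$. A run of $L$ quiet slots is independent of the initial state. Its probability is at least $2p_0$, for a constant $p_0>0$ independent of $n$.

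Let $j$ be a free link of the next group. Let $E_\ell$ be the event that the free links of earlier groups hold at most $\ell$ packets in total, and at most one each. Starting from $E_\ell$, a quiet run empties the earlier groups one after another and then gives $j$ a service indicator equal to one. This can fail only if one of at most $\ell+1$ coins $\eta$ is zero. For fixed $\ell$ and large $n$, it thus has probability at least $p_0$.

By induction, we can take $\ell$ with $P(E_\ell)\ge\frac12$. Then $E[U_j]\ge p_0/(2L)>Y/n$, so $j$ is stable. Counting its departures over $L$ slots gives
$$p_0P(Q_j\ge1,E_\ell)\le LY/n.\tag{11}$$
Departures made when $Q_j\ge2$ have the same rate as arrivals that join a nonempty queue. Hence also
$$p_0P(Q_j\ge2,E_\ell)\le(LY/n)P(Q_j\ge1).\tag{12}$$

By induction, $\limsup_nP(E_\ell^c)\to0$ as $\ell\to\infty$. Summing (11) over $j$ therefore gives tightness. Inequality (11) also gives $\max_jP(Q_j\ge1)\to0$. Summing (12) over $j$ then shows that whp no link holds two or more packets. This proves the claim.

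The total number of transmissions in a slot is now tight. So in any fixed number of slots, whp no transmission is lost to noise or to a weak arc. The same holds for a hypothetical transmission of any given link. It remains to check the service rates of the saturated links.

- A link in $\mathcal A_g$ has rate $(2Y/n)(1-1/n)>Y/n$.
- A saturated link in $\mathcal B_g$ has rate at least $(\Lambda/n)(e^{-2Y}-o(1))>Y/n$.
- If $\mathcal C_g$ has a saturated link, then $t_g>\frac12$, so all of $\mathcal B_g$ uses probability $1$. Whp, $\mathcal B_g$ is empty after any given slot in which it has no arrivals and $\mathcal A_g$ is silent. The rate is thus at least $(\Lambda/n)(e^{-3Y}-o(1))>Y/n$.
- For $v_g$, consider three consecutive slots that are quiet for the groups of $g$. Whp the first empties the free links of $\mathcal B_g$, the second empties those of $\mathcal C_g$, and $v_g$ is served in the third. The rate is at least $(\frac14e^{-4Y-2\Lambda})^3-o(1)>e^{-7\Lambda}$.

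The saturation criterion proves the lemma. ∎

### Necessary conditions at the reduced load

Let $\operatorname{med}(\mathcal G)$ be the median transmission probability in group $\mathcal G$.

**Lemma 3.** *For large $n$, every $\mathbf q\in S(\boldsymbol\lambda/\gamma)$ has the following properties.*

1. *Each directed cycle of weak arcs contains a group with median less than $n^{-1/4}$.*
2. *For each $g$, at least one of $\mathcal B_g,\mathcal C_g$ has median greater than $2n^{-1/4}$.*

*Proof.* Write $Y'=Y/\gamma$ and $\lambda'=Y'/n$.

*Property 1.* Suppose that some cycle has no such group. Consider the links in its groups with $q_i\ge n^{-1/4}$. While they are all busy, each is served with probability at most $(1-n^{-3/4})^{n/2}<\lambda'$.

Until one of them empties, their queues dominate random walks with positive drift. From a sufficiently large initial state, none of these walks reaches zero with positive probability. The chain is therefore transient.

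*Property 2.* Call a link *slow* if $q_i\le2n^{-1/4}$. Suppose that, along a sequence $n\to\infty$, at least half of the links in each of $\mathcal B_g$ and $\mathcal C_g$ are slow. Delete the weak arcs, which preserves stability, and work in stationarity.

For a constant $p\in(0,1)$, call a group *$p$-rare* if, for every sequence $T\to\infty$, whp it is silent in at most $2pT$ of $T$ given consecutive slots. Such a group is silent in a given slot with probability at most $2p+o(1)$.

A stable queue with Bernoulli arrivals and independent Bernoulli service has a Bernoulli departure process in stationarity [15]. Group $\mathcal A_g$ can be silent only in slots where it has no departure. It is therefore $e^{-Y'}$-rare.

*Claim: if $\mathcal G\to\mathcal G'$ is a strong arc, $\mathcal G$ is $p$-rare, and at least half of $\mathcal G'$ is slow, then $\mathcal G'$ is $e^{-1/p}$-rare. Moreover, $\mathcal G'$ is silent with probability at most $e^{-1/p}+o(1)$.*

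Let $j\in\mathcal G'$ be slow. By (2), $\lambda'\le3pq_j$ for large $n$. Put $T_j=\lfloor1/(6pq_j)\rfloor$. Then $T_j\to\infty$ uniformly in $j$, and
$$\lambda'T_j\le\tfrac12,\qquad q_jT_j\ge\frac1{7p}.$$
Call a slow link $j$ *typical* if $\mathcal G$ was silent in at most $2pT_j$ of the last $T_j$ slots. By Markov's inequality, whp at least $0.45n$ links are typical.

Condition on all transmissions of $\mathcal G$. The queues of $\mathcal G'$ are then independent. In its last $T_j$ slots, a typical link has all service indicators zero with probability at least $1-q_jT_j(2p+1/n)\ge\frac12$. Independently, it has an arrival with probability at least $\frac34\lambda'T_j$. So the conditional mean of $q_jB_j$ is at least
$$\tfrac38\lambda'q_jT_j\ge\frac{\lambda'}{20p}.$$

Since $Y'\ge50$, the sum of $q_jB_j$ over typical links has conditional mean at least $1.125/p$ whp. Its conditional variance is at most $2n^{-1/4}$ times that mean. By Chebyshev's inequality, the sum exceeds $1/p$ whp.

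Given the past, $\mathcal G'$ is silent in the current slot with probability $\prod_{j\in\mathcal G'}(1-q_jB_j)$. We have shown that this is at most $e^{-1/p}$ whp, which proves the second statement of the claim. By Markov's inequality, the average of these conditional probabilities over $T$ slots is also at most $e^{-1/p}+o(1)$ whp. Their sum differs from the number of silent slots by a martingale with variance at most $T$. This proves the first statement.

Applying the claim twice shows that $\mathcal C_g$ is silent with probability at most $\exp(-\exp(e^{Y'}))+o(1)$. The service rate of $v_g$ exceeds this probability by at most $1/n$. By (10), it is eventually below $e^{-7\Lambda}/\gamma$, contradicting (2). ∎

### The map back to $\mathcal P$

For $\mathbf q\in S(\boldsymbol\lambda/\gamma)$, define the continuous map $\boldsymbol\psi$ by
$$\psi_g(\mathbf q)=\big[n^{1/4}\operatorname{med}(\mathcal B_g)-1\big].$$
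For each edge $gh$, Property 1 of Lemma 3 gives $\psi_g\psi_h=0$. Applied to the cycle of $\mathcal C$ groups, it gives a vertex $g$ with $\operatorname{med}(\mathcal C_g)<n^{-1/4}$. Property 2 then gives $\psi_g=1$. Thus $\boldsymbol\psi$ maps $S(\boldsymbol\lambda/\gamma)$ into $\mathcal P$.

Finally, $\psi_g(\mathbf q(\mathbf t))=t_g$ whenever $t_g\in\{0,1\}$. The segment from $\mathbf t$ to $\boldsymbol\psi(\mathbf q(\mathbf t))$ therefore stays in $\mathcal P$, and gives the required homotopy. ∎
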